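# Stochastic programs with integer recourse and countably many scenarios: a finiteness theorem using random perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

For two-stage programs with continuous first stage, complete pure integer recourse and finitely many right-hand side scenarios, Schultz, Stougie and van der Vlerk showed that an optimal solution is found among the *candidates*. These are the vertices formed by the first-stage constraints and the hyperplanes on which the recourse costs can jump. We ask whether this remains true for countably many scenarios. In general it does not, whatever the scenario probabilities are.

Suppose, however, that the feasible set is a polytope, and that the components of the scenario with probability $\pi_i$ are perturbed by independent uniform noise of width $\sigma_i\le 1$, where $\sum_i\pi_i/\sigma_i<\infty$. We prove that almost surely every local minimizer is a candidate, simultaneously for all admissible recourse data and all first-stage cost vectors outside finitely many hyperplanes. For each such instance, every sufficiently long truncation of the distribution yields an exactly optimal solution. The probability that a hyperplane of scenario $i$ contains an optimal solution is $O(\pi_i/\sigma_i)$, with an explicit constant that does not depend on the number of scenarios. Examples show that this constant is attained, that the restriction on the costs cannot be dropped, and that the summability condition is sharp for power laws.

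## 1 Introduction

The subject of this paper is the two-stage program

$$\min\{cx+Q(x) : x\in C\}, \tag{1}$$

with expected recourse function

$$Q(x)=\sum_i \pi_i\, v(Tx-\xi^i) \tag{2}$$

and second-stage value function

$$v(s)=\min\{qy : Wy\ge s,\ y\in\mathbb Z^m_+\}. \tag{3}$$

The first-stage variables are continuous and range over a polytope $C\subset\mathbb R^n$. The matrix $T$ has rows $T_1,\dots,T_p$, and $W$ is an integer $p\times m$ matrix. The right-hand side equals the scenario $\xi^i\in\mathbb R^p$ with probability $\pi_i$.

The $i$th term of (2) can jump only on the hyperplanes $T_jx\in\xi^i_j+\mathbb Z$. Schultz, Stougie and van der Vlerk [12] proved that, for finitely many scenarios, some vertex of the arrangement formed by these hyperplanes and the constraints of $C$ is optimal. They call such vertices candidates and solve (1) by enumerating them. The set of candidates does not depend on $c$, $W$ or $q$, and it is countable for every discrete distribution. *Does it still contain an optimal solution if the support is infinite?*

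The question has a quantitative counterpart for finite support. With $r$ scenarios there can be of the order of $r^n$ candidates, and a scenario of negligible probability generates as many of them as a likely one. *Do the candidates of unlikely scenarios have to be inspected?*

If the scenarios have only finitely many different fractional parts, as for a Poisson distribution, the argument of [12] applies unchanged. In general, however, the hyperplanes may be dense. This happens, for instance, for a distribution drawn from a Dirichlet process with a normal base measure [13]. Then $Q$ need not be constant on any open set, and there are no cells on which (1) reduces to a linear program.

We first show that the answer to the first question is negative in the worst case. For every infinite sequence of positive probabilities, the scenarios can be placed so that no countable set contains an optimal solution for every $c$.

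Our main result is that a small random perturbation of the scenarios restores the theorem of [12], provided that $c$ is not a linear combination of fewer than $n$ constraint rows. Almost surely every local minimizer is then a candidate. Moreover, one *finite* set of candidates contains the optimal solutions for all $c$, $W$ and $q$ that satisfy a uniform version of this condition. The reason is that a local minimizer must be held in place, at every small scale, by hyperplanes of substantial weight in $n$ independent directions. We show that almost surely these hyperplanes need to be replaced only finitely often as the scale tends to zero.

For the second question we prove, in the same model, that the chance that scenario $i$ takes part in an optimal vertex is at most proportional to $\pi_i$. It also follows that truncation and sampling eventually recover exact optimal solutions, the latter with probability tending to one.

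Later exact methods for a continuous first stage, such as [2, 5], assume finitely many scenarios. The recent structural results in [6, 9] mainly concern integer first-stage variables, for which countability is not an issue. For infinite support, stability and approximation theory gives convergence of solutions in the limit, see e.g. [11, 16]. Exact recovery by sampling was established for finite feasible sets in [7] and, through the candidates of [12], for integer recourse with finite support in [1]. We know of no earlier result that locates the optimal solutions of (1) when the discontinuities are dense.

The closest precedents are one-dimensional and come from probability theory. Millar [10] determined when a Lévy process jumps at its minimum, and Bang et al. [3] describe where the slopes of its convex minorant accumulate. A related countability statement for uniform random coverings of the circle is given in [8]. Our results hold in any dimension and use neither stationarity nor a Markov property. In its one-dimensional equality case, our bound for a single scenario is a form of the ballot theorem of Takács [15]. The perturbation model, and the device of conditioning on all coefficients but one, are taken from smoothed analysis [4, 14].

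Section 2 contains the assumptions and defines the candidates. The counterexample is given in Section 3, and the finiteness theorem in Section 4. In Section 5 we bound the probability that a given scenario generates an optimal candidate. Consequences for enumeration follow in Section 6. Section 7 tests the results on three examples, and Section 8 mentions what is left open.

## 2 The set of candidates

Throughout, $|\cdot|$ is the Euclidean norm and $e_j$ is the $j$th unit vector.

### 2.1 Assumptions

We make the following assumptions.

(i) The matrix $W$ is integer, problem (3) is feasible for every $s\in\mathbb R^p$, and $W'u\le q$ for some $u\ge0$. We call such a pair $(W,q)$ *admissible*.

(ii) The set $C=\{x : Ax\ge b\}$ is non-empty and bounded. Sign restrictions, if any, are among the rows $A_1,\dots,A_{k_0}$ of $A$. Neither $A$ nor $T$ has a zero row.

(iii) There are finitely or countably many scenarios, with $\pi_i>0$, $\sum_i\pi_i=1$ and $\sum_i\pi_i|\xi^i|<\infty$.

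By (i), the function $v$ is finite, non-decreasing and subadditive, with $v(0)=0$ and $v(s)=v(\lceil s\rceil)$. We put
$$\Lambda=\sum_{j=1}^p v(e_j).$$

**Lemma 2.1** *Assume (i). Then, for all $s,s'\in\mathbb R^p$,*
$$v(s')-v(s)\le\sum_{j=1}^p v(e_j)\,\#\big(\mathbb Z\cap[s_j,s'_j)\big), \tag{4}$$
*where the interval is empty if $s_j'\le s_j$. If (ii) and (iii) hold as well, then (1) has an optimal solution.*

**Proof.** Let $n_j$ be the number of integers in $[s_j,s_j')$. Then $\lceil s'\rceil\le\lceil s\rceil+\sum_j n_je_j$, and (4) follows from monotonicity and subadditivity.

In particular, $|v|$ grows at most linearly, so that (2) converges uniformly on $C$. For $s'$ close to $s$ we have $\lceil s'\rceil\ge\lceil s\rceil$, and hence $v(s')\ge v(s)$. Thus $v$ and $Q$ are lower semicontinuous, and the minimum over the compact set $C$ is attained. $\square$

In Sections 4–6 the *placement* $(\xi^1,\xi^2,\dots)$ is itself random. It is drawn first, and then (1) is solved. The symbols $\Pr$ and $E$ refer to this random choice, whereas $T$, $C$ and the $\pi_i$ are fixed. For a Borel set $B\subset\mathbb R$, let $\|B\|$ be the supremum of the Lebesgue measure of $B\cap[a,a+1]$ over $a\in\mathbb R$.

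(iv) The placement satisfies (iii) almost surely. There are numbers $\phi_i$ with
$$\sum_i\phi_i\pi_i<\infty$$
such that the conditional distribution of each $\xi^i_j$, given all other components of the placement, assigns probability at most $\phi_i\|B\|$ to every Borel set $B$.

For example, take any placement satisfying (iii) and add to each $\xi^i_j$ an independent variable that is uniform on an interval of length $\sigma_i\le1$. Then we can take $\phi_i=1/\sigma_i$. A constant width is always sufficient, however small it is.

A unimodal conditional density $f$ satisfies the bound with $\phi_i=1+2\sup f$. Hence (iv) also holds if the scenarios are independent draws from a non-singular normal distribution.

### 2.2 Candidates

Let
$$H_{ij}=\{x\in\mathbb R^n : T_jx-\xi^i_j\in\mathbb Z\}.$$
We say that the row $T_j$ is *tight* at $x$ if $x\in H_{ij}$ for some $i$, and that $A_k$ is tight at $x$ if $A_kx=b_k$.

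**Definition 2.1** A point $x\in C$ is a *candidate* if the rows that are tight at $x$ span $\mathbb R^n$. The set of candidates is denoted by $V$. For a set $I$ of scenario indices, $V_I$ is the set of candidates obtained by using only the $H_{ij}$ with $i\in I$.

The set $V$ is countable. If $I$ has $r\ge 1$ elements, then $V_I$ has $O(r^n)$ elements, with a constant depending on $T$ and $C$ only.

**Remark 2.1** In [12] a candidate is defined as a point that is a vertex of its own cell, that is, of the part of $C$ on which all vectors $\lceil Tx-\xi^i\rceil$ keep their values. For finite support this agrees with Definition 2.1. If the hyperplanes are dense, every cell may be a single point, and the formulation with cells would then give all of $C$.

**Definition 2.2** Let $\delta(c)$ be the distance from $c$ to the union of all proper subspaces of $\mathbb R^n$ that are spanned by rows of $T$ and $A$, including $\{0\}$. The vector $c$ is *non-degenerate* if $\delta(c)>0$.

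The degenerate vectors lie in finitely many hyperplanes. For $n=1$ we have $\delta(c)=|c|$.

## 3 An uncountable number of optimal solutions

The theorem of [12] already fails for the simple integer recourse model
$$n=p=m=1,\qquad T=W=q=1,\qquad C=[0,1]. \tag{5}$$
If all scenarios are positive, then $Q(x)=\sum\{\pi_i : \xi^i<x\}$ on $C$.

**Theorem 3.1** *Let $\pi_1,\pi_2,\dots$ be any infinite sequence of positive probabilities with sum one. There are scenarios $\xi^i\in(0,1)$ for which model (5) has the following properties.*

*(a) Each of uncountably many points is the unique optimal solution for some $c\in(-2,0)$.*

*(b) No candidate is optimal if $c$ belongs to a certain open subset of $(-2,0)$ of Lebesgue measure one.*

**Proof.** Let $\theta_1,\theta_2,\dots$ enumerate the rationals in $(0,1)$, and put
$$w(\theta)=\sum\{\pi_i : \theta_i<\theta\},\qquad \xi^i=\sqrt{w(\theta_i)}.$$
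The function $w$ is strictly increasing. The intervals $(w(\theta_i),w(\theta_i)+\pi_i)$ are disjoint subsets of $[0,1]$ of total length one. The number $Q(x)$ is the total length of those whose left endpoint is below $x^2$. These cover $[0,x^2]$ up to a null set, so $Q(x)\ge x^2$. For $c=-2x_0$ this gives
$$cx+Q(x)\ge (x-x_0)^2-x_0^2, \tag{6}$$
with equality wherever $Q(x)=x^2$.

For $\theta\in(0,1)$ let $x_\theta=\sqrt{w(\theta)}$. Since $\xi^i<x_\theta$ if and only if $\theta_i<\theta$, we have $Q(x_\theta)=x_\theta^2$. By (6), $x_\theta$ is the unique optimal solution for $c=-2x_\theta$. This proves (a).

Next let $u_i=\sqrt{w(\theta_i)+\pi_i}$. This point does not belong to $V=\{0,1,\xi^1,\xi^2,\dots\}$, and $Q=u_i^2$ on $(\xi^i,u_i]$. Take $x_0$ in the open right half of $(\xi^i,u_i)$. Then $u_i$ is strictly better than the other points of $(\xi^i,u_i]$, because $c<0$. By (6), it is also strictly better than all points outside this interval.

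The square root maps null sets to null sets, so the intervals $(\xi^i,u_i)$ have total length one. Hence the values $c=-2x_0$ obtained in this way form an open set of measure one. $\square$

By (a), no countable enlargement of $V$ that is independent of $c$ can repair the theorem.

## 4 Finiteness using random perturbations

The construction above depends on the precise relative positions of the scenarios. We now show that under (iv) such behaviour has probability zero.

**Theorem 4.1** *Assume (ii) and (iv). With probability one, the placement has both of the following properties.*

*(a) For every admissible $(W,q)$ and every non-degenerate $c$, each local minimizer of (1) is a candidate.*

*(b) For every $\kappa>0$ there is a finite set $V(\kappa)\subset V$ that contains all optimal solutions of (1), for all admissible $(W,q)$ and all $c$ with $\delta(c)>\kappa\Lambda$. The same set serves if the weights $\pi_i$ in (2) are replaced by arbitrary weights $\pi'_i\in[0,\pi_i]$.*

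In particular, on any compact set of non-degenerate cost vectors, the optimal value of (1) is the minimum of finitely many affine functions of $c$.

The proof takes up the rest of this section. We first derive a necessary optimality condition that no longer involves $c$, $W$ or $q$. We then count the points that satisfy it.

### 4.1 Pinned points

Let $d_{ij}(x)$ be the distance from $x$ to $H_{ij}$, and put
$$M_j(x,h)=\sum\{\pi_i : d_{ij}(x)\le h\},\qquad \tau=\max_j|T_j|.$$

**Definition 4.1** Let $\kappa,\rho>0$. The row $T_j$ is *active* at $(x,h)$ if $M_j(x,h)\ge\kappa h$. The row $A_k$ is active at $(x,h)$ if the hyperplane $\{x' : A_kx'=b_k\}$ has distance at most $h$ from $x$. A point $x\in C$ is *pinned* if, for every $h\in(0,\rho]$, the rows that are active at $(x,h)$ span $\mathbb R^n$. The set of pinned points is denoted by $P(\kappa,\rho)$.

**Lemma 4.1** *Assume (i)–(iii). Let $0\le\pi_i'\le\pi_i$, $\delta(c)>\kappa\Lambda$ and $\rho\le1/\tau$. Suppose that $x\in C$ minimizes*
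$$F(x)=cx+\sum_i\pi_i'\,v(Tx-\xi^i)$$
*among the points of $C$ within distance $\rho$ of $x$. Then $x\in P(\kappa,\rho)$.*

**Proof.** Suppose that for some $h\le\rho$ the active rows span a proper subspace. By Definition 2.2 there is a unit vector $d$, orthogonal to this subspace, with $cd\le-\delta(c)$. The point $x+hd$ belongs to $C$, because the active constraints keep their values and the other constraint hyperplanes are more than $h$ away.

We apply (4) to $s=Tx-\xi^i$ and $s'=s+hTd$. If $T_j$ is active, then $[s_j,s_j')$ is empty. Otherwise this interval has length at most one. It therefore contains at most one integer, and none unless $d_{ij}(x)\le h$. Summing over $i$ gives
$$F(x+hd)-F(x)\le-\delta(c)h+\sum_{T_j\text{ not active}}v(e_j)M_j(x,h)\le h\big(\kappa\Lambda-\delta(c)\big)<0,$$
a contradiction. $\square$

It remains to show that $P(\kappa,\rho)$ is almost surely a finite subset of $V$. We fix $\kappa$ and $\rho$ until the end of Lemma 4.4.

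### 4.2 Blocking groups

A row may be active because of a single scenario, or because many unlikely scenarios happen to cluster. To treat both cases together, we sort the scenarios by probability. For $\alpha=0,1,2,\dots$ let
$$I_\alpha=\{i : 2^{-\alpha-1}<\pi_i\le2^{-\alpha}\},\qquad \varepsilon_\alpha=4\tau\,2^{-\alpha}\sum_{i\in I_\alpha}\phi_i .$$
Each $I_\alpha$ is finite, and $\sum_\alpha\varepsilon_\alpha\le8\tau\sum_i\phi_i\pi_i<\infty$. Choose an integer $l_0\ge0$ such that
$$2^{-l_0}\le\rho,\qquad 8\sum_{\alpha>l_0}\varepsilon_\alpha\le\kappa/2 .$$
The integers $l\ge l_0$ are called *levels*, and the pairs $(j,\alpha)$ are called *groups*. Define the counts
$$N_{j\alpha}(x,h)=\#\{i\in I_\alpha : d_{ij}(x)\le h\}$$
and the positive integer thresholds
$$\nu(\alpha,l)=\begin{cases}1, & \alpha\le l,\\[2pt] \big\lceil\, 8\varepsilon_\alpha2^{\alpha-l}+\tfrac{\kappa}{6}\,2^{(\alpha-l)/2}\,\big\rceil, & \alpha>l.\end{cases}$$
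The group $(j,\alpha)$ *blocks* $x$ at level $l$ if $N_{j\alpha}(x,2^{-l})\ge\nu(\alpha,l)$.

**Lemma 4.2** *If $l\ge l_0$ and $T_j$ is active at $(x,2^{-l})$, then some group $(j,\alpha)$ blocks $x$ at level $l$.*

**Proof.** Suppose that no such group exists. Then the sets $I_\alpha$ with $\alpha\le l$ contribute nothing to $M_j(x,2^{-l})$. Writing $\alpha=l+u$ for the others, and using $\sum_{u\ge1}2^{-u/2}<3$, we obtain
$$M_j(x,2^{-l})\le\sum_{u\ge1}2^{-l-u}\Big(8\varepsilon_{l+u}2^{u}+\frac\kappa6\,2^{u/2}\Big)<\kappa2^{-l}.$$
Hence $T_j$ is not active. $\square$

Next we estimate the chance that one group serves for a whole range of levels. Distances are doubled here, so that the estimate can be used at points near $x$. For a fixed point $x'$, a group $(j,\alpha)$ and levels $l_1\le l_2$, consider the event
$$N_{j\alpha}(x',2^{1-l_2})\ge1\quad\text{and}\quad N_{j\alpha}(x',2^{1-l})\ge\nu(\alpha,l)\ \text{ for some level } l\le l_1. \tag{7}$$

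**Lemma 4.3** *Assume (iv). There is a constant $K$, depending only on $\kappa$, such that (7) has probability at most*
$$K\varepsilon_\alpha\,2^{-|l_1-\alpha|}\,2^{-(l_2-l_1)}. \tag{8}$$
*For finitely many events (7) that belong to distinct groups, the probability of their intersection is at most the product of the bounds (8).*

**Proof.** The condition $d_{ij}(x')\le2^{1-l}$ confines $\xi^i_j$ to a set $B$ with $\|B\|\le4\tau2^{-l}$. By (iv) and successive conditioning, finitely many such conditions on distinct pairs $(i,j)$ hold together with probability at most the product of the corresponding numbers $4\tau2^{-l}\phi_i$. The sum of these numbers over $i\in I_\alpha$ is $\varepsilon_\alpha2^{\alpha-l}$.

If $l_1\ge\alpha$, we use only the first condition in (7). The union bound gives $\varepsilon_\alpha2^{\alpha-l_2}$, which is (8) with $K=1$.

Now let $l_1<\alpha$. Fix $l\le l_1$, and write $u=\alpha-l$ and $\nu=\nu(\alpha,l)$. If (7) holds with this $l$, then some $i\in I_\alpha$ has $d_{ij}(x')\le2^{1-l_2}$, and $\nu-1$ other indices in $I_\alpha$ have $d_{ij}(x')\le2^{1-l}$. The union bound over these indices is at most
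$$\varepsilon_\alpha2^{\alpha-l_2}\,\frac{(\varepsilon_\alpha2^u)^{\nu-1}}{(\nu-1)!}.$$
Since $\varepsilon_\alpha2^u\le\nu/8$, the fraction is at most
$$8^{1-\nu}\frac{\nu^\nu}{\nu!}\le8e^{-\nu}\le8\exp(-\kappa2^{u/2}/6).$$
Furthermore, $u\ge\alpha-l_1$ implies $2^{\alpha-l_2}\le4^u\,2^{-(\alpha-l_1)}\,2^{-(l_2-l_1)}$. Summing over $l$, we obtain (8) in both cases with
$$K=1+8\sum_{u\ge1}4^u\exp(-\kappa2^{u/2}/6).$$

In both cases (7) was covered by a union of product events that involve only the components $\xi^i_j$, $i\in I_\alpha$. Distinct groups involve disjoint sets of components, so their union bounds multiply. $\square$

### 4.3 Counting the pinned points

The last factor in (8) charges $1/2$ for each further level that a group serves. A pinned point needs $n$ rows at every level, and this exactly offsets the growth of the number of possible locations by a factor $2^n$ per level. The other factors in (8) are paid whenever a new group takes over, and they are summable over all groups and levels.

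**Lemma 4.4** *Assume (ii) and (iv). Then $P(\kappa,\rho)$ is almost surely a finite subset of $V$.*

**Proof.** *Step 1: a sequence of bases for each pinned point.* Let $x$ be pinned. Order the rows of $A$ by increasing distance of their hyperplanes from $x$. Retain a row if it is linearly independent of the preceding ones. For every $h$, the retained rows that are active at $(x,h)$ span the same space as all rows of $A$ that are active at $(x,h)$.

By a *blocker* we mean a group or a retained row of $A$. The row of the group $(j,\alpha)$ is $T_j$. We say that:

- a retained row of $A$ *covers* level $l$ if it is active at $(x,2^{-l})$;
- a group *covers* level $l$ if it blocks $x$ at some level $\le l$ and at some level $\ge l$.

The levels covered by a blocker form an interval. For a row of $A$ this interval is empty or begins at $l_0$. By Lemma 4.2, the rows of the blockers that cover any given level span $\mathbb R^n$.

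At level $l_0$ choose $n$ covering blockers with linearly independent rows, including all retained rows of $A$ that cover $l_0$. Put them in positions $1,\dots,n$. In passing from level $l$ to $l+1$, leave in place those that cover $l+1$. Fill the vacant positions with blockers that cover $l+1$, in such a way that the rows again form a basis.

Every newcomer is a group, because a retained row of $A$ that covers $l+1$ has been in place from the start. A blocker that has left never returns, because the levels it covers form an interval.

Suppose that only finitely many replacements occur. Then $n$ blockers with independent rows cover all large levels. A row of $A$ among them is tight at $x$. For a group $(j,\alpha)$ among them, finiteness of $I_\alpha$ gives an index $i$ with $d_{ij}(x)=0$. Hence $x\in V$. Thus *a pinned point outside $V$ has replacements at arbitrarily high levels.*

*Step 2: patterns.* Let $L\ge l_0$. A *track* is a partition of $\{l_0,\dots,L\}$ into consecutive intervals, each labelled with a group. The first interval may instead be labelled with a row of $A$. A *pattern* consists of $n$ tracks in which all group labels are distinct and the rows of $A$ that occur are linearly independent.

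A pattern *fits* a point $x'$ if

- the event (7) holds for each interval $[l_1,l_2]$ labelled with a group $(j,\alpha)$;
- for each interval $[l_0,l_2]$ labelled with $A_k$, the hyperplane of $A_k$ is within distance $2^{1-l_2}$ of $x'$.

Let $D$ be the set of points within distance one of $C$. Let $U_L$ be the set of points of $D$ that are fitted by some pattern. For $l^*\ge l_0$, define $U_L(l^*)$ in the same way, using only patterns in which some interval begins after level $l^*$.

For a pinned point $x$, the construction of Step 1, stopped at level $L$, is a pattern. If a group is in place on $[l_1,l_2]$, then it blocks $x$ at some level $\le l_1$ and at some level $\ge l_2$. By the triangle inequality the pattern therefore fits every $x'$ with $|x'-x|\le2^{-L}$. So this ball is contained in $U_L$. If $x\notin V$, it is contained in $U_L(l^*)$ for all sufficiently large $L$.

*Step 3: expected volumes.* Fix a pattern. The conditions for the rows of $A$ define slabs with linearly independent normals. Since $D$ is bounded, the points of $D$ in these slabs have volume at most
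$$K_1\prod 2^{-(l_2-l_0+1)}.$$
Here the product runs over the intervals labelled with rows of $A$, and $K_1$ depends neither on the pattern nor on $L$.

At each of these points Lemma 4.3 bounds the probability of the remaining conditions. The intervals of the pattern contain $n(L-l_0+1)$ levels in total. By Fubini's theorem, the expected volume of the set of points of $D$ fitted by the pattern is at most
$$K_1\,2^{-n(L-l_0+1)}\prod 2K\varepsilon_\alpha2^{-|l_1-\alpha|}, \tag{9}$$
where the product now runs over the intervals labelled with groups.

To sum (9) over all patterns, put
$$\eta_l=2Kp\sum_{\alpha\ge0}\varepsilon_\alpha2^{-|l-\alpha|}.$$
This is the sum, over all groups, of the factor in (9) for an interval that begins at level $l$. We have $\sum_l\eta_l\le6Kp\sum_\alpha\varepsilon_\alpha<\infty$.

A track is determined by the first levels of its intervals and by their labels. Hence the product of its factors, summed over all tracks, is at most
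$$\Gamma=(k_0+\eta_{l_0})\prod_{l>l_0}(1+\eta_l)<\infty .$$
Summed over the tracks in which some interval begins after $l^*$, it is at most $\Gamma\sum_{l>l^*}\eta_l$. With $K_2=K_12^{n(l_0-1)}\Gamma^n$ we conclude that
$$E\operatorname{vol}U_L\le K_22^{-nL},\qquad E\operatorname{vol}U_L(l^*)\le nK_22^{-nL}\sum_{l>l^*}\eta_l . \tag{10}$$

*Step 4: conclusion.* Let $\omega_n$ be the volume of the unit ball, and define
$$Y=\liminf_{L\to\infty}\frac{\operatorname{vol}U_L}{\omega_n2^{-nL}},\qquad Y(l^*)=\liminf_{L\to\infty}\frac{\operatorname{vol}U_L(l^*)}{\omega_n2^{-nL}} .$$
Balls of radius $2^{-L}$ around finitely many distinct points are disjoint for large $L$. By Step 2 there are therefore at most $Y$ pinned points, and at most $Y(l^*)$ pinned points outside $V$.

Fatou's lemma and (10) give $EY<\infty$ and $EY(l^*)\to0$ as $l^*\to\infty$. Hence almost surely $Y<\infty$ and $\inf_{l^*}Y(l^*)=0$. $\square$

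**Proof of Theorem 4.1.** The set $P(\kappa,\rho)$ grows when $\kappa$ or $\rho$ decreases. Applying Lemma 4.4 with $\kappa=\rho=1/k$ for $k=1,2,\dots$, we see that almost surely all sets $P(\kappa,\rho)$ are finite subsets of $V$. This event does not involve $c$, $W$ or $q$.

For non-degenerate $c$, Lemma 4.1 places every local minimizer in one of these sets, which proves (a). The same lemma proves (b) with $V(\kappa)=P(\kappa,1/\tau)$. $\square$

## 5 The scenarios that generate an optimal candidate

Theorem 4.1 does not tell which candidates should be inspected. For a fixed instance we obtain this information by moving a single component $\xi^i_j$. Over a unit interval, this changes the optimal value by at most $\pi_iv(e_j)$. On the other hand, as long as an optimal candidate moves with $H_{ij}$, the optimal value changes at a rate that is bounded below independently of $\pi_i$.

**Lemma 5.1** *Assume (i)–(iii), and let $c$ be non-degenerate. Fix all components of the placement except $t=\xi^i_j$. Let $B$ be the set of values $t$ for which $H_{ij}$ contains an optimal candidate. Then*
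$$\|B\|\le\frac{|T_j|\,v(e_j)}{\delta(c)}\,\pi_i .$$

**Proof.** Write $F(x,t)$ for the objective function and $z(t)$ for the optimal value. The function $z$ is non-increasing, and $z(t)-z(t+1)\le\pi_iv(e_j)$ by (4). Thus $z$ is differentiable almost everywhere, and
$$\int_a^{a+1}|z'(t)|\,dt\le\pi_iv(e_j)\qquad\text{for all }a\in\mathbb R .$$
The candidates are given by countably many affine functions of $t$, so $B$ is a Borel set. It suffices to show that $|z'(t)|\ge\delta(c)/|T_j|$ for almost all $t\in B$.

Call a hyperplane *fixed* if it is a constraint hyperplane of $C$, or if it belongs to some $H_{i'j'}$ with $(i',j')\ne(i,j)$. Only countably many points lie on $n$ fixed hyperplanes with independent normals. These points belong to $H_{ij}$ for only countably many $t$, and we discard those values.

Let $t$ be one of the remaining elements of $B$, and let $x\in H_{ij}$ be an optimal candidate. The normals of the fixed hyperplanes through $x$ span a subspace of dimension $n-1$ that does not contain $T_j$. So these hyperplanes meet in a line $\ell$, which has a direction $d$ with $T_jd=1$. (If $n=1$, then $\ell=\mathbb R$.) By Definition 2.2,
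$$|cd|\ge\delta(c)\,|d|\ge\delta(c)/|T_j|. \tag{11}$$

Let $k=T_jx-t\in\mathbb Z$, and let $x(t')$ be the point of $\ell$ with $T_jx(t')=t'+k$. Every constraint hyperplane through $x$ contains $\ell$, so $x(t')\in C$ for $t'$ near $t$.

Now give $\xi^i_j$ the value $t'$ and evaluate the objective at $x(t')$. The second-stage right-hand side with index $(i,j)$ stays equal to $k$. Each of the others, $T_{j'}x(t')-\xi^{i'}_{j'}$, is affine in $t'$ with slope $T_{j'}d$. For each of these that is not constant, place a mass $\pi_{i'}v(e_{j'})$ at every $t'$ where its value is an integer. Together the masses form a locally finite, purely atomic measure $\mu$, which depends only on $\ell$ and $k$. Applying (4) in both directions gives
$$\big|F(x(t+h),t+h)-F(x,t)-h\,cd\big|\le\mu\big([t-|h|,\,t+|h|]\big).$$

Since $\mu$ is singular, Lebesgue's differentiation theorem shows that the right-hand side is $o(h)$ unless $t$ lies in a null set. There are only countably many pairs $(\ell,k)$, so we may discard all these null sets. For almost every $t\in B$ we therefore have
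$$z(t+h)\le z(t)+h\,cd+o(h)$$
for $h$ of both signs. If $z$ is differentiable at $t$, this forces $z'(t)=cd$, and (11) completes the proof. $\square$

**Theorem 5.1** *Assume (i), (ii) and (iv), and let $c$ be non-degenerate. Then, for all $i$ and $j$,*
$$\Pr\{H_{ij}\text{ contains an optimal solution of (1)}\}\le\frac{|T_j|\,v(e_j)}{\delta(c)}\,\phi_i\pi_i .$$

**Proof.** By Theorem 4.1, almost surely all optimal solutions are candidates. Up to a null event, the event in question is therefore $\xi^i_j\in B$, where $B$ is the set of Lemma 5.1. This set is determined by the other components of the placement. Conditioning on them and applying (iv) gives the bound. $\square$

## 6 Consequences for enumeration

In this section we assume (i), (ii) and (iv), fix a non-degenerate $c$, and put
$$\Theta=\frac1{\delta(c)}\sum_{j=1}^p|T_j|\,v(e_j).$$
This constant does not depend on the distribution of the right-hand side.

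### 6.1 Omitting the candidates of unlikely scenarios

**Corollary 6.1** *Let $I$ be a fixed set of scenario indices. With probability at least $1-\Theta\sum_{i\notin I}\phi_i\pi_i$, all optimal solutions of (1) belong to $V_I$.*

**Proof.** A candidate outside $V_I$ lies on some $H_{ij}$ with $i\notin I$. Apply Theorems 4.1 and 5.1. $\square$

For instance, let all perturbations have width $\sigma$, and suppose that the first $r$ scenarios carry probability at least $1-\sigma\epsilon/\Theta$. With probability at least $1-\epsilon$, the $O(r^n)$ candidates that they generate contain every exact optimal solution. This holds however many other scenarios there are.

### 6.2 Truncation and sampling

In Corollary 6.1 the candidates are still evaluated with the full function $Q$. We now replace $Q$ as well, which leads to problems that the algorithm of [12] can solve. Suppose that there are infinitely many scenarios. The *$r$th truncation* of (1) uses the first $r$ of them, with their probabilities rescaled to sum one.

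**Corollary 6.2** *Almost surely there is an $r_0$ such that, for all $r\ge r_0$, every optimal solution of the $r$th truncation is optimal for (1).*

**Proof.** For large $r$ the rescaled probabilities are at most $2\pi_i$. Choose $\kappa>0$ with $2\kappa\Lambda<\delta(c)$, and apply Theorem 4.1(b) to the pair $(W,2q)$. The finite set $V(\kappa)$ then contains the optimal solutions of (1) and of all these truncations.

On this set the truncated objectives converge to $cx+Q(x)$. Since the set is finite, their minimizers are eventually minimizers of the limit. $\square$

The *sample average problem* uses the empirical frequencies $\hat\pi_i$ of $N$ independent indices drawn with probabilities $\pi_i$, independently of the placement.

**Corollary 6.3** *As $N\to\infty$, the probability that every optimal solution of the sample average problem is optimal for (1) tends to one. Here the probability is taken over both the placement and the sample.*

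**Proof.** Let $I=\{1,\dots,r\}$. Conditionally on the sampled indices, Corollary 6.1 applies to the sample average problem. Since $\hat\pi_i$ has mean $\pi_i$, the optimal solutions of both problems lie in $V_I$, except with probability at most $2\Theta\sum_{i>r}\phi_i\pi_i$.

By the law of large numbers, the sample average objective converges almost surely to $cx+Q(x)$ on the finite set $V_I$. Hence the probability of failure has upper limit at most $2\Theta\sum_{i>r}\phi_i\pi_i$. Now let $r\to\infty$. $\square$

## 7 Examples

In the following examples $\pi_1,\pi_2,\dots$ is an arbitrary infinite sequence of positive probabilities, unless stated otherwise.

**Example 7.1** The bound of Theorem 5.1 is attained. Consider model (5) with $c=-1$, and let the $\xi^i$ be independent and uniform on $(0,1)$. Then $\phi_i=1$, and the theorem gives $\Pr\{\xi^i\text{ is optimal}\}\le\pi_i$.

Up to an additive constant, the objective equals
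$$\sum_i\pi_i\big(\lceil x-\xi^i\rceil-(x-\xi^i)\big).$$
This random function has period one, and its law is invariant under shifts. Hence every fixed $x\in[0,1]$ is optimal with the same probability. That probability is zero, since the set of optimal solutions is almost surely finite.

In particular, the candidates $0$ and $1$ are almost surely not optimal, so some $\xi^i$ is. As the $\pi_i$ sum to one, we obtain
$$\Pr\{\xi^i\text{ is optimal}\}=\pi_i\qquad\text{for every } i .$$
This is the ballot-type identity mentioned in the introduction. $\triangleleft$

**Example 7.2** Non-degeneracy cannot be dropped from Theorem 4.1. Let $C=[0,1]$, $c=0$, $T=(1,-1)'$ and $q=(1,1)$, and let $W$ be the $2\times2$ identity matrix. Let $\xi^i=(a_i,-a_i')$, where all $a_i$ and $a_i'$ are independent and uniform on $(0,1)$. Then (iv) holds, the candidates are $0$, $1$, the $a_i$ and the $a_i'$, and
$$Q(x)=\sum\{\pi_i : a_i<x\}+\sum\{\pi_i : a'_i>x\}.$$
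We claim that almost surely no candidate is a local minimizer.

For fixed $x\in[0,1)$ put
$$G(h)=\sum\{\pi_i : x<a_i<x+h\}-\sum\{\pi_i : x<a_i'<x+h\}.$$
Consider the event that $G(h)\ge0$ for all small $h>0$, and the event that $G(h)\le0$ for all small $h>0$. Both are tail events, and by symmetry they have the same probability. Their intersection is null, because almost surely the points $a_i,a_i'$ are distinct and dense. By Kolmogorov's zero-one law, both events are null.

Since $G$ is left-continuous, it is therefore almost surely negative on intervals arbitrarily close to zero. If $x$ is none of the $a_i$, then $Q(x+h)-Q(x)=G(h)$ for all but countably many small $h>0$. So $x$ is not a local minimizer.

This argument applies to $x=0$ and, after conditioning on $(a_k,a_k')$, to $x=a'_k$. The reflection $x\mapsto1-x$ deals with $1$ and the $a_k$. $\triangleleft$

**Example 7.3** The perturbations must not shrink too fast. Let $R_i=\sum_{k>i}\pi_k$, and suppose that $0<\sigma_i\le\min\{1,MR_i\}$ for some $M\ge1$. In model (5), let the $\xi^i$ be independent and uniform on $(\frac12,\frac12+\sigma_i)$. Then $Q=0$ on $[0,\frac12]$.

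For $0<h\le\frac12$, let $i_0$ be the first index with $MR_{i_0}<h$. All scenarios with $i\ge i_0$ lie below $\frac12+h$, so that
$$Q(\tfrac12+h)\ge R_{i_0-1}\ge h/M .$$
For every $c\in(-1/M,0)$ the unique optimal solution is therefore $x=\frac12$, which is not a candidate.

Now let $\pi_i$ be proportional to $i^{-\gamma}$ with $\gamma>1$, and let $\sigma_i=i^{-\beta}$ with $\beta\ge0$. If $\beta<\gamma-1$, then $\sum_i\pi_i/\sigma_i<\infty$, and Theorem 4.1 applies to uniform perturbations of any placement satisfying (iii). If $\beta\ge\gamma-1$, then $\sigma_i=O(R_i)$, and the present example applies. Thus, for power laws, the summability condition in (iv) is the exact threshold. $\triangleleft$

## 8 Concluding remarks

The reduction of an integer recourse problem to its candidates does not extend to all discrete distributions. For non-degenerate costs it does extend almost surely under the perturbation condition (iv), and it keeps the feature that one set serves for all costs and recourse data.

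The results are structural and do not provide a stopping rule. The index $r_0$ in Corollary 6.2 depends on the placement, and Corollary 6.1 gives a probabilistic guarantee rather than a certificate of optimality.

Two questions remain open. For general sequences $\pi_i$ and $\sigma_i$, there is a gap between the condition $\sum_i\pi_i/\sigma_i<\infty$ and the counterexample for $\sigma_i=O(R_i)$. Furthermore, our proofs use pure integer recourse. With continuous second-stage variables the slope of the objective varies from point to point, so non-degeneracy can no longer be imposed on $c$ alone.
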